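# Turning unknown heavy-tailed noise into Gaussian noise in kernel regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regression over a ball of a reproducing kernel Hilbert space whose normalized Gram matrices have eigenvalues $O(k^{-1/p})$, $p<1$, uniformly over designs. This covers Sobolev balls of smoothness $s>d/2$ in every dimension. The noise variables are independent. Their laws are unknown, may all differ, and need neither moments nor densities. We assume that a known Lipschitz convex loss identifies the regression function, and that a known smooth bounded score is centered and has positive curvature at every design point. We construct a randomized transformation of the labels, not depending on the noise laws, whose output is close in total variation to a Gaussian regression sample with the same regression function. For a given accuracy, a bounded number of design points is discarded; asymptotically, none need be discarded for i.i.d. designs. In Huber's model with symmetric contamination, every variance above Huber's minimax variance can be reached, and no variance below it. The main tool is moment matching with Gaussian variables whose variance may be negative.

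**Keywords:** robustness, kernel methods, heavy-tailed noise, comparison of experiments, Huber's minimax theorem.

## 1. Introduction

The theory of nonparametric regression is most complete when the noise is Gaussian with known variance. In that case one has exact minimax constants, optimal tests and honest confidence sets. Under heavy-tailed noise, most results concern the rate of a particular estimator. Chinot [5] showed that kernel methods with a Lipschitz convex loss reach the Gaussian rate $N^{-1/(1+p)}$ even under Cauchy noise. Rates under moment conditions or contamination are obtained in [14, 16].

We ask whether these rates have a common explanation. Can the labels themselves be made Gaussian, without knowing the regression function or the noise? If so, every Gaussian guarantee that holds in probability transfers at once. Theorem 1 gives the answer in the model of Huber [11].

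**Theorem 1 (Informal).** *Let $f^*$ belong to a given ball of $H^s([0,1]^d)$, $s>d/2$, and let the design be i.i.d. from any distribution. Given the design, let $Y_i=f^*(x_i)+W_i$ with independent $W_i\sim(1-\varepsilon)\mathcal N(0,1)+\varepsilon Q_i$, where $\varepsilon\in(0,1)$ is given and the $Q_i$ are unknown symmetric laws. Let $\sigma_*^2$ be Huber's minimax variance for a location parameter.*

*For every $\sigma>\sigma_*$, a randomized map sends $(Y_i)$ to a vector whose law is within $o(1)$ in total variation of $\bigotimes_i\mathcal N(f^*(x_i),\sigma^2)$, uniformly in $f^*$ and $(Q_i)$. For $\sigma<\sigma_*$, no such map exists.*

Comparisons of this kind go back to Le Cam. Brown and Low [2] related Gaussian regression to white noise, and Reiß [19] treated multivariate and random designs. Carter [4] allowed Gaussian noise with an unknown smooth variance. Grama and Nussbaum [9] handled non-Gaussian noise on a one-dimensional grid, when it is i.i.d. with a *known* smooth density.

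The closest work is by Cai and Zhou [3], who allow an unknown density by taking medians over bins. Their noise is still i.i.d. with a smooth density, their design is a one-dimensional grid, and the resulting variance is that of the median. Lou, Bresler and Pananjady [15] convert single observations from certain known laws, with a variance that grows with the required accuracy. Huber's minimax property was extended to estimation at one point by Härdle [10].

We now describe the setting. Let $K$ be a positive definite kernel on $\mathcal X$, let $K_x=K(x,\cdot)$, and let $F$ be the unit ball of its RKHS $\mathcal H_K$. Other radii are obtained by rescaling $K$. The design $x_1,\dots,x_N$ is deterministic; random designs are treated conditionally. We observe
$$Y_i=f^*(x_i)+W_i,\qquad f^*\in F,$$
where $W_1,\dots,W_N$ are independent.

**Assumption 1.** There exist $\beta>0$ and $p\in(0,1)$ such that, for any $l$ points of $\mathcal X$, possibly repeated, the ordered eigenvalues of $(K(x_i,x_j)/l)_{i,j\le l}$ satisfy $\lambda_k\le\beta k^{-1/p}$.

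This is the eigenvalue condition of [5], required here for all designs. It implies $K(x,x)\le\beta$.

It holds whenever $\mathcal X\subset\mathbb R^d$ is bounded and $\|K_x-K_y\|_{\mathcal H_K}\le C|x-y|^\alpha$ for some $\alpha>0$. Indeed, covering $\mathcal X$ by $m$ balls gives $m\lambda_{2m}\le\sum_{k>m}\lambda_k\le Cm^{-2\alpha/d}$. Gaussian, Laplace and Matérn kernels are therefore covered. So are Sobolev balls with $s>d/2$ and, by inclusion, Hölder balls with $s>d/2$.

**Assumption 2.** There are known functions $\psi_0,\psi$ and known constants $\gamma,b,J>0$ such that the following holds for every $i$.

- a) $\psi_0$ is nondecreasing and $|\psi_0|\le1$. For $u\in(0,1]$, $\mathbb E\psi_0(W_i+u)\ge\gamma u$ and $\mathbb E\psi_0(W_i-u)\le-\gamma u$.
- b) $\psi$ is $C^2$ with $|\psi|,|\psi'|,|\psi''|\le b$, and
$$\mathbb E\psi(W_i)=0,\qquad \mathbb E\big[2\psi'(W_i)-\psi(W_i)^2\big]\ge J.$$

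Point a) is a pointwise form of the local Bernstein condition of [5], for the Lipschitz convex loss with derivative $\psi_0$. Point b) determines the variance of the output. When $\psi$ is nondecreasing, b) implies a) with $\psi_0=\psi/b$. No relation between the laws of different $W_i$ is assumed.

Our **contributions** are as follows.

- Under Assumptions 1 and 2, we reduce the model to Gaussian regression with any variance $\sigma^2>1/J$.
- For a known regular noise law, we give a reduction in the opposite direction at any variance below the inverse Fisher information.
- For symmetric noise classes with a regular least favorable law, we deduce a form of Huber's minimax theorem valid for every bounded loss.

Sections 2 and 3 state the two reductions, and Section 4 applies them. The main proofs are in Appendices A–D.

**Notations.** A function is identified with its vector of values on the design points under consideration. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_q$ for the unnormalized $\ell_q$ norm and $\|\cdot\|$ for the operator norm. A randomized map is a Markov kernel. $\mathrm{TV}$ denotes the total variation distance between laws, and $G$ is a standard Gaussian vector independent of everything else.

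## 2. Reduction to Gaussian regression

**Theorem 2.** *Grant Assumptions 1 and 2, and let $\sigma^2>1/J$. For every $N$, every design and every $n_0\ge1$, there exist a partition $\{1,\dots,N\}=\mathcal I\cup\mathcal O$ with $|\mathcal O|\le n_0$ and a randomized map $Y\mapsto\tilde Y\in\mathbb R^{\mathcal I}$ such that*
$$\mathrm{TV}\Big(\tilde Y,\ \bigotimes_{i\in\mathcal I}\mathcal N\big(f^*(x_i),\sigma^2\big)\Big)\le C\,n_0^{-(1-p)/24}.$$
*The partition depends only on the kernel, the design and $n_0$. The map depends neither on $f^*$ nor on the laws of the $W_i$. The constant $C$ depends only on $\beta,p,\gamma,b,J,\sigma$.*

The map consists of convex empirical risk minimization, second-order cone programs, linear algebra and sampling.

**Remark 1.** Theorem 2 is false for $p=1$. Take $K(x,y)=\mathbf 1\{x=y\}$, $N>n_0$ distinct design points and standard Cauchy noise. For $i\in\mathcal I$, the likelihood ratio of $f^*=\mathbf 1_{\{x_i\}}$ to $f^*=0$ is at most $3$, and randomized maps preserve this bound. The Gaussian likelihood ratio is unbounded, so the error is at least some $c(\sigma)>0$. The same argument explains why isolated design points must be discarded.

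The central step is a statement about sums of independent variables. It allows the dimension to be any power of the sample size below one.

**Theorem 3.** *Fix $b,\eta,\kappa,\sigma>0$. Let $v_1,\dots,v_l\in\mathbb R^D$, with $l,D\le n$ and $|v_i|\le n^{-\kappa}$. There is a randomized map $S\mapsto U$ from $[-b,b]^l$ to $\mathbb R^D$ with the following property. If the $S_i$ are independent, have means $m_i$, and satisfy*
$$\sum_i(\mathbb ES_i^2+\eta)\,v_iv_i^\top\preceq(\sigma^2-\eta)\,\mathrm{Id},\tag{1}$$
*then, with $C=C(b,\eta,\kappa,\sigma)$,*
$$\mathrm{TV}\Big(U,\ \mathcal N\big(\textstyle\sum_im_iv_i,\ \sigma^2\mathrm{Id}\big)\Big)\le C\big(n^{-1}+\|m\|_4^2\big).$$

**Sketch of the proof.** For Theorem 3, replace each $S_i$ by a formal Gaussian variable with random mean $a_i$ and random variance $t_i$, and set
$$U=\sum_ia_iv_i+\Big(\sigma^2\mathrm{Id}+\sum_it_iv_iv_i^\top\Big)_+^{1/2}G,\tag{2}$$
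where $(\cdot)_+$ is the positive part of a matrix. An individual $t_i$ may be negative, because it borrows variance from the shared term $\sigma^2\mathrm{Id}$. Once negative variances are allowed, *every* finite sequence is a moment sequence. We can therefore cancel the unknown higher moments of $S_i$ to any order, at an arbitrarily small cost in variance.

For Theorem 2, we center the labels at an estimator $g$, put $h=f^*-g$, and take $S_i=\psi(Y_i-g_i)$. Then $m_i\approx\alpha_ih_i$, where the slope $\alpha_i$ is unknown and cannot be estimated consistently from a single label. We invert the slopes on a subspace by a Neumann series that uses fresh labels in each factor. The resulting error can be large in Euclidean norm. However, it is a martingale, and Gaussian noise hides it at a cost of order $\|h\|_4^2$, up to logarithms. Finally, a bounded number of refinements of the empirical risk minimizer makes $\|h\|_4$ small. ∎

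Localization by sample splitting follows Nussbaum [18]. Neumann series with fresh samples appear in stochastic optimization [1] and are related to higher-order influence functions [20]. The refinement uses a multiscale residual norm in the spirit of Nemirovski [17]. The removal of design points follows an idea of Dunagan and Vempala [6].

## 3. Optimality of the variance via a converse reduction

**Assumption 3.** The $W_i$ are i.i.d. with a known positive $C^1$ density $f_W$ whose score $\xi=-f_W'/f_W$ is bounded and Lipschitz. We write $\mathsf I=\mathbb E\xi(W_1)^2$.

**Theorem 4.** *Grant Assumptions 1 and 3, and let $\sigma^2<1/\mathsf I$. With the partition of Theorem 2, a randomized map not depending on $f^*$ sends $\bigotimes_{i\in\mathcal I}\mathcal N(f^*(x_i),\sigma^2)$ to within $Cn_0^{-(1-p)/24}$ in total variation of the law of $(Y_i)_{i\in\mathcal I}$. The constant depends only on $\beta,p,f_W,\sigma$.*

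**Definition 1.** A sequence of designs has *no isolated point* if, for every $r>0$,
$$\min_{i\le N}\#\{j\le N:\ \|K_{x_i}-K_{x_j}\|_{\mathcal H_K}\le r\}\longrightarrow\infty .$$

**Corollary 1.** *For designs with no isolated point, Theorems 2 and 4 hold with $\mathcal O=\emptyset$ and an error tending to $0$, uniformly in $f^*$ and in the admissible noise laws. If $K$ is measurable and satisfies Assumption 1, an i.i.d. design from any distribution almost surely has no isolated point.*

## 4. Applications

To apply these results to a class of noise laws, one has to:

- find $\psi_0$ and $\psi$ satisfying Assumption 2 on the whole class;
- for optimality, find a law in the class that satisfies Assumption 3 and has the smallest Fisher information.

Throughout this section, Assumption 1 holds and the designs have no isolated point.

### 4.1 Application to Lipschitz and convex loss functions

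Let $\ell$ be convex, $L$-Lipschitz and $C^3$, with bounded second and third derivatives. Suppose that $\mathbb E\ell'(W_i)=0$ and $\mathbb E\ell''(W_i)\ge1/A$ for all $i$. Then $\psi=\ell'/(AL^2)$ satisfies Assumption 2 with $J=(AL)^{-2}$, so every $\sigma>AL$ can be reached. No symmetry is needed. The product of the Bernstein and Lipschitz constants, which plays the role of a noise level in the bounds of [5], thus becomes an actual Gaussian noise level.

For example, suppose only that each $W_i$ is symmetric and that $\mathbb P(|W_i|\le1)\ge\gamma_0$. Taking $\ell=\log\cosh$ shows that $\sigma=3/\gamma_0$ can be reached. Any Gaussian test, confidence band or adaptive estimator can then be applied to $\tilde Y$. Over $f^*\in F$, its error probabilities change by $o(1)$.

### 4.2 Application to Huber's minimax problem

For a subprobability measure $P$, define the Fisher information by
$$\mathsf I(P)=\sup_{\psi\in C_c^\infty}\int(2\psi'-\psi^2)\,dP .$$
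Under Assumption 3 this equals $\mathsf I$, by integration by parts. Let $\mathcal P$ be a convex set of symmetric laws and $\bar{\mathcal P}$ its vague closure. Put $\sigma_*^{-2}=\inf_{\bar{\mathcal P}}\mathsf I(P)$, and assume $0<\sigma_*<\infty$.

Consider any decision problem about $f^*\in F$ with a loss taking values in $[0,1]$; the problem may depend on $N$. Let $\mathcal R_N(\mathcal P)$ be its minimax risk when each $W_i$ has its own arbitrary law in $\mathcal P$. Let $\mathcal R_N^G(\sigma)$ be its minimax risk under $\mathcal N(0,\sigma^2)$ noise.

**Theorem 5.** *In this setting:*

1. *For every $\sigma>\sigma_*$, the labels can be transformed into $\bigotimes_{i\le N}\mathcal N(f^*(x_i),\sigma^2)$ with total variation error $o(1)$, uniformly over $f^*\in F$ and over noise laws in $\mathcal P$.*
2. *Suppose that the infimum is attained at a law of $\mathcal P$ satisfying Assumption 3. Then, for $\sigma_-<\sigma_*<\sigma_+$ and uniformly over decision problems,*
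$$\mathcal R^G_N(\sigma_-)-o(1)\le\mathcal R_N(\mathcal P)\le\mathcal R_N^G(\sigma_+)+o(1).\tag{3}$$
*If moreover $\sup_{f\in F}\sum_if(x_i)^2\ge1$ for large $N$, then point 1 fails for every $\sigma<\sigma_*$.*

*Proof.* The set $\bar{\mathcal P}$ is convex and vaguely compact. The map $(P,\psi)\mapsto\int(2\psi'-\psi^2)dP$ is affine and continuous in $P$, and concave in $\psi$. By Fan's minimax theorem [8], the infimum and supremum can be exchanged. Hence some $\psi\in C_c^\infty$ gives a value at least $J>\sigma^{-2}$ on all of $\mathcal P$.

By symmetry and concavity we may take $\psi$ odd, so Assumption 2b) holds. Every $P\in\mathcal P$ gives mass at least $J/(2b)$ to the support of $\psi$, so Assumption 2a) holds with $\psi_0=\tanh$. Point 1 and (3) now follow from Corollary 1.

Suppose point 1 held for some $\sigma<\sigma_*$, and take $\sigma'\in(\sigma,\sigma_*)$. Composing with the converse reduction would turn Gaussian noise of level $\sigma'$ into Gaussian noise of level $\sigma$. This would increase the total variation distance between the laws under $f^*=0$ and under an $f^*$ with $|f^*|=1$, which is impossible. ∎

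For $\mathcal P=\{(1-\varepsilon)\mathcal N(0,1)+\varepsilon Q:\ Q\text{ symmetric}\}$, Huber [11], [12, Ch. 4] showed that the infimum is attained at the law with score $\xi(w)=\max(-k,\min(k,w))$. Here, with $\varphi,\Phi$ the standard normal density and distribution function,
$$\frac{2\varphi(k)}k-2\Phi(-k)=\frac{\varepsilon}{1-\varepsilon},\qquad \sigma_*^{-2}=(1-\varepsilon)(2\Phi(k)-1).$$
This law satisfies Assumption 3, and Theorem 1 follows.

**Remark 2.** Let each $W_i$ be Cauchy with its own unknown scale $s_i\le1$. For $\psi(w)=2w/(1+w^2)$,
$$\mathbb E[2\psi'(W_i)-\psi(W_i)^2]=\frac{4-2s_i}{(1+s_i)^2}\ge\frac12 ,$$
and Assumption 2a) holds with $\psi_0=\tanh$. The standard Cauchy law has $\mathsf I=1/2$. For the leading example of [5], the variance threshold is therefore exactly $2$, and (3) holds with $\sigma_*^2=2$.

## 5. Conclusion

Under Assumptions 1 and 2, regression with unknown, heterogeneous and heavy-tailed noise reduces to Gaussian regression. For symmetric contamination, the best variance is the one Huber found for a single location parameter.

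Several questions remain open. We do not treat the boundary value $\sigma=\sigma_*$ or adversarial outliers, and the exponent $(1-p)/24$ has not been optimized. The smoothness of $\psi$ also excludes models in which only a conditional median is specified and the noise is asymmetric.

## Appendix A. Proof of Theorem 3

For $(a,t)\in\mathbb R^2$, define the heat polynomials by
$$e^{au+tu^2/2}=\sum_{j\ge0}H_j(a,t)\frac{u^j}{j!}.$$
For $t\ge0$ they are the moments of $\mathcal N(a,t)$. They satisfy $H_j(Aa,A^2t)=A^jH_j(a,t)$, and $H_j(\cdot,-1)$ is the $j$-th Hermite polynomial.

**Lemma 1.** *Let $r\ge3$ and $b,\eta>0$. There exist $m_0,C>0$ and finitely supported laws $\pi_{s,m}$ on $[-C,C]^2$, continuous in $|s|\le b$ and $|m|\le m_0$, such that for $(a,t)\sim\pi_{s,m}$:*

1. *$\mathbb EH_1(a,t)=s$, and $\mathbb EH_j(a,t)=m^j$ for $2\le j\le r$;*
2. *$\mathbb Et\ge-s^2-\eta$;*
3. *$\mathrm{KL}(\pi_{s,m}\|\pi_{s,0})\le Cm^4$.*

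*Proof.* Let $H=(H_1,\dots,H_r)$. We claim that $0$ is interior to the convex hull of $H(\mathbb R^2)$. Otherwise some nontrivial combination $\sum c_jH_j$ is nonnegative on $\mathbb R^2$. By scaling, its term of highest index is nonnegative too. This is impossible, because Hermite polynomials of positive degree change sign.

Hence there are finitely many points $z_l=(a_l,t_l)$ and weights $w_l>0$ such that $\sum w_l=1$, $\sum w_lH(z_l)=0$, and the $H(z_l)$ affinely span $\mathbb R^r$. Choose linear forms $\lambda_l$ with $\sum_l\lambda_l(y)=0$ and $\sum_l\lambda_l(y)H(z_l)=y$ for all $y\in\mathbb R^r$. Expand
$$\big(e^{mu}+(s-m)u\big)e^{-su+s^2u^2/2}=1+\sum_{j\ge1}c_j(s,m)\frac{u^j}{j!}.$$
The $c_j$ are polynomials, with $c_1=0$, $c_2=m^2$ and $c_j(s,m)-c_j(s,0)=O(m^2)$.

For $A>1$, put $y_j=A^{5/2-j}c_j$. Let $(a',t')$ equal $(Aa_l,A^2t_l)$ with probability $A^{-5/2}(w_l+\lambda_l(y))$, and $(0,0)$ otherwise. We have $y_j=O(A^{-1/2})$ for $j\ge3$, and $y_2=A^{1/2}m^2$. Taking first $A$ large and then $m_0\le1$ small ensures that $|\lambda_l(y)|\le w_l/2$ and $|\mathbb Et'|\le A^{-1/2}\max_l|t_l|\le\eta$.

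By homogeneity, $\mathbb EH_j(a',t')=c_j$ for $j\le r$. So $(a,t)=(s+a',-s^2+t')$ satisfies points 1 and 2. The probabilities above are bounded below and vary by $O(m^2)$, so the bound $\mathrm{KL}\le\chi^2$ gives point 3. ∎

We now prove the theorem. Choose $r\ge3$ with $\kappa(r+1)\ge2$. Given $S$, draw $(a_i,t_i)\sim\pi_{S_i,0}$ independently, and define $U$ by (2). We may assume that $n$ is large and that $\|m\|_4\le m_0$, since otherwise the bound is trivial.

For the analysis, replace $\pi_{S_i,0}$ by $\pi_{S_i,m_i}$. By point 3 and Pinsker's inequality, this costs at most $C\|m\|_4^2$. The pairs $(a_i,t_i)$ are now independent and bounded, and
$$\mathbb EH_j(a_i,t_i)=H_j(m_i,0)\quad(j\le r),\qquad \mathbb Et_i\ge-\mathbb ES_i^2-\eta.\tag{4}$$

Following Lindeberg's method, we replace $(a_i,t_i)$ by $(m_i,0)$ for $i=1,\dots,l$ in turn. At step $i$, condition on the later pairs and put $\Sigma=\sigma^2\mathrm{Id}+\sum_{j>i}t_jv_jv_j^\top$. By (1) and (4), $\mathbb E\Sigma\succeq\eta\,\mathrm{Id}$ and $\|\sum v_jv_j^\top\|\le\sigma^2/\eta$. Lemma 6 then gives $\Sigma\succeq(\eta/2)\mathrm{Id}$ with probability at least $1-n^{-2}$.

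On this event, $u=|\Sigma^{-1/2}v_i|\le Cn^{-\kappa}$. After centering and multiplying by $\Sigma^{-1/2}$, the two conditional laws differ only in the direction of $\Sigma^{-1/2}v_i$. In that direction they are the mixture $\mathbb E\,\mathcal N(a_iu,1+t_iu^2)$ and $\mathcal N(m_iu,1)$.

For $u$ near $0$, the density of $\mathcal N(au,1+tu^2)$ is a smooth $L_1$-valued function of $u$, uniformly for bounded $(a,t)$. Its Fourier transform identifies its Taylor expansion as
$$\sum_{j\le r}H_j(a,t)\frac{(-u)^j}{j!}\varphi^{(j)}+O_{L_1}(u^{r+1}).$$
By (4), step $i$ therefore costs at most $Cn^{-2}$. Summing over $i$ proves the theorem. ∎

## Appendix B. Proof of Theorem 2

We first split the design into groups with good geometry, and then transform each group separately. Put $\delta=(1-p)/8$. The constant $\eta\in(0,1/2)$ is small, depending only on $b,J,\sigma$. Throughout, $n$ exceeds a sufficiently large constant.

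### B.1 Deterministic argument

For a set of indices $B$, let $K_B$ be its Gram matrix and $\tilde K=\sqrt n\,K_B(K_B+\sqrt n\,\mathrm{Id})^{-1}$. We call $B$ *$n$-regular* if $|B|\le n$ and $\tilde K_{ii}\le n^{-2\delta}$ for all $i\in B$.

**Lemma 2.** *Any set of at most $n$ indices can be made $n$-regular by removing at most $Cn^{3/4}$ of them.*

*Proof.* The quantity
$$\ell_i(B)=\frac{\tilde K_{ii}}{\sqrt n}=\Big\langle K_{x_i},\Big(\sqrt n\,\mathrm{Id}+\sum_{j\in B}K_{x_j}\otimes K_{x_j}\Big)^{-1}K_{x_i}\Big\rangle$$
is nonincreasing in $B$. With $\Delta(B)=\log\det(\mathrm{Id}+K_B/\sqrt n)$, Cramer's rule gives
$$\Delta(B)-\Delta(B\setminus\{i\})=-\log(1-\ell_i(B))\ge\ell_i(B).$$
Remove violating indices one at a time, say $i_1,\dots,i_r$. By monotonicity, $\ell_{i_j}(\{i_j,\dots,i_r\})>n^{-1/2-2\delta}$. Assumption 1 then yields
$$rn^{-1/2-2\delta}\le\Delta(\{i_1,\dots,i_r\})\le\int_0^\infty\log\Big(1+\frac{\beta r}{\sqrt n}u^{-1/p}\Big)du=C\Big(\frac r{\sqrt n}\Big)^p .$$
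Hence $r/\sqrt n\le Cn^{2\delta/(1-p)}=Cn^{1/4}$. ∎

We may assume that $n_0$ is large. Apply Lemma 2 with $n_1=N$, then to the removed indices with $n_2=n_1^{4/5}$, and so on while $n_j>n_0$. Let $\mathcal O$ be the set of indices left at the end. The groups have independent labels, and $\sum_jn_j^{-\delta/3}\le Cn_0^{-\delta/3}$. **It therefore suffices to transform one $n$-regular set $B$ with error $Cn^{-\delta/3}$.**

Fix such a set. Let $X$ be the matrix whose orthonormal columns are the eigenvectors of $K_B$ with eigenvalue larger than $n^{-\delta}$. Denote its rows by $X_i\in\mathbb R^D$, so that $\sum_{i\in B}X_iX_i^\top=\mathrm{Id}$. Define the seminorm
$$\mathsf N(y)^2=\max_{i\in B}\int_0^\infty\big(\tilde K(\tilde K+s\,\mathrm{Id})^{-1}y\big)_i^2\,ds .$$

**Lemma 3.** *Let $h\in2F$ satisfy $|h|^2\le4\sqrt n\log n$.*

1. *$|X_i|^2\le2n^{-\delta}$ and $|h-XX^\top h|\le2n^{-\delta/2}$.*
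2. *$\|h\|_\infty\le Cn^{-\delta}\sqrt{\log n}$ and $\|h\|_4^2\le C\sqrt{\log n}\;\mathsf N(h)$.*
3. *$\mathsf N(y)\le n^{-\delta}|y|$ for every $y$. Moreover, let $\|A\|\le1$, and let $\zeta$ be standard Gaussian or have independent centered coordinates bounded by $1$. Then $\mathsf N(A\zeta)\le Cn^{-\delta}\sqrt{\log n}$ with probability at least $1-n^{-2}$.*

*Proof.* We have $XX^\top\preceq2n^\delta\tilde K$, and $h=K_B^{1/2}w$ with $|w|\le2$. This gives point 1.

Writing $\dagger$ for the pseudo-inverse,
$$h^\top\tilde K^\dagger h=h^\top K_B^\dagger h+|h|^2/\sqrt n\le C\log n .$$
The first bound of point 2 follows from $h_i^2\le\tilde K_{ii}\,h^\top\tilde K^\dagger h$. For the second, let $y(s)=\tilde K(\tilde K+s\,\mathrm{Id})^{-1}h$. Then $h_i^2=-2\int_0^\infty y_iy_i'\,ds$, and the Cauchy–Schwarz inequality gives
$$\|h\|_4^4\le4\,\mathsf N(h)^2\int_0^\infty|y'(s)|^2ds=\tfrac43\,\mathsf N(h)^2\,h^\top\tilde K^\dagger h .$$

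Finally, $\mathsf N(y)=\max_i\|T_iy\|_{L_2}$ for linear maps $T_i$ with
$$\|T_i\|_{HS}^2=\int_0^\infty\big[\tilde K^2(\tilde K+s\,\mathrm{Id})^{-2}\big]_{ii}\,ds=\tilde K_{ii}\le n^{-2\delta}.$$
This gives the first bound of point 3, and $\mathbb E\|T_iA\zeta\|_{L_2}\le n^{-\delta}$. Gaussian concentration or the bounded differences inequality, followed by a union bound over $i$, completes the proof. ∎

### B.2 A first estimator

Let $T=\lceil2/\delta\rceil$ and $q_*=\eta/(T+1)$. Select each index of $B$ independently with probability $q_*$. Let $g^{(0)}$ minimize $\sum_{i\text{ selected}}\ell_0(Y_i-g_i)$ over $g\in F$, where $\ell_0(u)=\int_0^u\psi_0$. Put
$$F_0=\{g\in F:\ |g-g^{(0)}|^2\le\sqrt n\log n\}.$$

**Lemma 4.** *With probability at least $1-1/n$, $f^*\in F_0$.*

*Proof.* Consider the process $\sum_{i\text{ selected}}[\ell_0(W_i+h_i)-\ell_0(W_i)]$, indexed by $h\in f^*-F$. Since $\|h\|_\infty\le2\sqrt\beta$, Assumption 2a) shows that its mean is at least $c|h|^2$.

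By symmetrization and contraction, its expected uniform deviation from the mean is at most $C\sqrt{\operatorname{tr}K_B}\le C\sqrt n$. By bounded differences, this deviation is at most $C\sqrt{n\log n}$ with probability at least $1-1/n$. The process is nonpositive at $h=f^*-g^{(0)}$, which gives the claim. ∎

### B.3 Inverting the unknown slopes

We describe one *round* of the procedure. Its inputs are a center $g\in F_0$, the set $B'\subset B$ of indices not yet used, and a rate $q\in\{q_*,1\}$.

Let $k=\lceil\log^2n\rceil$, $\rho=\eta/k$ and $q_j=q(1-\rho)^j$. Form $B_0$ by keeping each index of $B'$ independently with probability $q$. For $1\le j\le k$, form $B_j$ by deleting each index of $B_{j-1}$ independently with probability $\rho$. Starting from $\Pi_0=\mathrm{Id}$ and $R_0=0$, define
$$\hat\Lambda_j=\frac1{\rho q_{j-1}}\sum_{i\in B_{j-1}\setminus B_j}\psi'(Y_i-g_i)X_iX_i^\top,$$
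$$\Pi_j=\Pi_{j-1}\big(\mathrm{Id}-\hat\Lambda_j/b\big),\qquad R_j=R_{j-1}+\Pi_{j-1}/b .$$
The round uses the indices in $B_0$. It returns
$$S_i=\psi(Y_i-g_i),\qquad v_i=R_kX_i/q_k,\qquad i\in B_k .$$

For the analysis, condition on everything preceding the round, and assume that
$$f^*\in F_0,\qquad\Big\|\sum_{i\in B\setminus B'}X_iX_i^\top\Big\|\le2\eta.\tag{5}$$
Put $h=f^*-g$, $\theta=X^\top h$ and $\bar h=X\theta$. Lemma 3 applies to $h$. With $h$ held fixed and expectations taken under the original noise laws, set
$$m_i=\mathbb E\psi(W_i+h_i),\qquad\alpha_i=\mathbb E\psi'(W_i+h_i),$$
$$\Lambda=\sum_{i\in B}\mathbb E\psi'(W_i)\,X_iX_i^\top,\qquad\Gamma=\sum_{i\in B}\mathbb E\psi(W_i)^2\,X_iX_i^\top .$$
Assumption 2b) gives $(J/2)\mathrm{Id}\preceq\Lambda\preceq b\,\mathrm{Id}$ and $\Gamma\preceq2\Lambda-J\,\mathrm{Id}$. Consequently,
$$\Lambda^{-1}\Gamma\Lambda^{-1}\preceq2\Lambda^{-1}-J\Lambda^{-2}\preceq J^{-1}\mathrm{Id}.\tag{6}$$

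Let $\mathcal F_j$ be generated by $B_0,\dots,B_j$ and the labels in $B_0\setminus B_j$. Given $\mathcal F_j$, the variables $(W_i)_{i\in B_j}$ are independent and keep their original laws. Define
$$\Omega_j=\{\|\hat\Lambda_l-\Lambda\|\le3b\eta\text{ for all }1\le l\le j\}\in\mathcal F_j .$$

**Lemma 5.** *We have $\mathbb P(\Omega_k)\ge1-1/n$. Moreover, there are $\mathcal F_j$-measurable vectors $M_j$, with $M_0=\theta$, such that:*

1. *On $\Omega_{j-1}$, $M_j-M_{j-1}=A_j\zeta+A_j'\zeta'$, where $A_j,A_j'$ are $\mathcal F_{j-1}$-measurable and have norm at most $C$. Given $\mathcal F_{j-1}$, the pairs $(\zeta_i,\zeta_i')$ are independent, centered and bounded by $Ck|\bar h_i|$.*
2. *On $\Omega_k$, $\|R_k\|\le4/J$ and $\big|\sum_{B_k}m_iv_i-M_k\big|\le C(n^{-\delta/2}+\|h\|_4^2)$.*
3. *On $\Omega_k$, if $q=1$, condition (1) holds conditionally on $\mathcal F_k$.*

*Proof.* Each $\hat\Lambda_j$ is a combination of the $X_iX_i^\top$ with independent coefficients bounded by $Ck$. Its mean $\sum_{B'}\alpha_iX_iX_i^\top$ is within $2b\eta+b\|h\|_\infty$ of $\Lambda$, by (5). Lemmas 3 and 6 give the probability bound.

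Take $\eta\le J/(12b)$. On $\Omega_j$ we then have $\|\Pi_j\|\le(1-J/(4b))^j$. It follows that $\|R_j\|\le4/J$ on $\Omega_{j-1}$.

Let $\Lambda_j=q_j^{-1}\sum_{B_j}\alpha_iX_iX_i^\top$, and define $M_j=R_j\Lambda_j\theta+\Pi_j\theta$. The recursions give
$$M_j-M_{j-1}=R_j(\Lambda_j-\Lambda_{j-1})\theta-b^{-1}\Pi_{j-1}(\hat\Lambda_j-\Lambda_{j-1})\theta .$$
This equals $R_jX^\top\zeta-b^{-1}\Pi_{j-1}X^\top\zeta'$, where $\zeta_i=\zeta_i'=0$ outside $B_{j-1}$ and, for $i\in B_{j-1}$,
$$\zeta_i=\frac{\alpha_i\bar h_i}{q_{j-1}}\Big(\frac{\mathbf 1_{i\in B_j}}{1-\rho}-1\Big),\qquad
\zeta_i'=\frac{\bar h_i}{q_{j-1}}\Big(\frac{\mathbf 1_{i\notin B_j}}{\rho}\psi'(Y_i-g_i)-\alpha_i\Big).$$
This proves point 1.

Since $\mathbb E\psi(W_i)=0$, Taylor's formula gives $|m_i-\alpha_ih_i|\le bh_i^2/2$. Therefore
$$\Big|\sum_{B_k}m_iv_i-R_k\Lambda_k\theta\Big|\le C\big(\|h\|_4^2+|h-\bar h|\big).$$
Also $|\Pi_k\theta|\le1/n$, by the choice of $k$. Point 2 follows from Lemma 3.

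For point 3, telescoping gives
$$R_k\Lambda-\mathrm{Id}=-\Pi_k-b^{-1}\sum_{j\le k}\Pi_{j-1}(\hat\Lambda_j-\Lambda).$$
Thus $\|R_k-\Lambda^{-1}\|\le C_0\eta$, where $C_0$ depends only on $b$ and $J$. Moreover $q_k\ge1-\eta$, and $\mathbb E[S_i^2\mid\mathcal F_k]\le\mathbb E\psi(W_i)^2+\eta$ by Lemma 3. By (6), the left side of (1) is at most
$$(1-\eta)^{-2}R_k(\Gamma+2\eta\,\mathrm{Id})R_k^\top\preceq(J^{-1}+C_1\eta)\,\mathrm{Id},$$
with $C_1=C_1(b,J)$. It remains to choose $\eta$ so that $J^{-1}+(C_1+1)\eta\le\sigma^2$. ∎

### B.4 End of the proof

After computing $g^{(0)}$, we run $T$ rounds with $q=q_*$ and a final round with $q=1$. Before the final round, each index has been used independently with probability at most $\eta$. By Lemmas 4 and 6, condition (5) holds at the start of every round with probability at least $1-C/n$.

**Refinement.** In round $t\le T$, the center is $g=g^{(t-1)}$. Put $\hat h=X\sum_{B_k}S_iv_i$, and let $g^{(t)}$ minimize $\mathsf N(g+\hat h-g')$ over $g'\in F_0$. Write $e_t=\|f^*-g^{(t)}\|_4^2$, and decompose
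$$\hat h-h=(\bar h-h)+X\Big(\sum m_iv_i-M_k\Big)+X(M_k-M_0)+X\sum(S_i-m_i)v_i .$$
By Lemmas 3 and 5, the first two terms have Euclidean norm at most $C(1+e_{t-1})$. Since $k\|\bar h\|_\infty\le1$, the last two form a sum of $2k+1$ vectors, each covered conditionally by point 3 of Lemma 3, up to constants. So, with probability at least $1-C/n$,
$$\mathsf N(f^*-g^{(t)})\le2\,\mathsf N(\hat h-h)\le Cn^{-\delta}\big(\log^{5/2}n+e_{t-1}\big).$$
Point 2 of Lemma 3 now gives $e_t\le n^{-\delta/2}(1+e_{t-1})$. Since $e_0\le\sqrt n\log n$, we obtain $e_T\le3n^{-\delta/2}$ with probability at least $1-C/n$.

**Final round.** Take $g=g^{(T)}$. Apply the map (2) to $(S_i,v_i)_{i\in B_k}$, with $\kappa=\delta/4$, and output
$$\tilde Y=g+XU+\sigma(\mathrm{Id}-XX^\top)G',$$
where $G'$ is a new standard Gaussian vector.

Condition on a past for which (5) holds and $e_T\le3n^{-\delta/2}$. On $\Omega_k$ we have $|v_i|\le n^{-\kappa}$ and $\|m\|_4\le b\|h\|_4$. Theorem 3, applied given $\mathcal F_k$, and points 2 and 3 of Lemma 5 yield
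$$\mathrm{TV}(U,\ M_k+\sigma G)\le Cn^{-\delta/2}.$$
Lemma 7, applied given $\mathcal F_{j-1}$, and point 1 of Lemma 5 yield
$$\mathrm{TV}(M_j+\sigma G,\ M_{j-1}+\sigma G)\le Ck^2\|\bar h\|_4^2+n^{-1}\le Ck^2n^{-\delta/2}.$$
Summing over $j$ shows that $U$ is within $Ck^3n^{-\delta/2}$ of $\mathcal N(\theta,\sigma^2\mathrm{Id})$. Hence $\tilde Y$ is within the same distance of $\mathcal N(g+\bar h,\sigma^2\mathrm{Id})$.

Finally, $|g+\bar h-f^*|\le2n^{-\delta/2}$. Averaging over the past gives a total error of at most $Cn^{-\delta/3}$. ∎

## Appendix C. Proof of Theorem 4 and Corollary 1

### C.1 Proof of Theorem 4

We combine a Skorokhod embedding with concentration of the quadratic variation, as Eldan, Mikulincer and Zhai [7] do for the central limit theorem. As before, it suffices to treat one $n$-regular set.

Write $\sigma^{-2}=\mathsf I+2\eta$. Split the Gaussian sample into two independent Gaussian samples $Y'$ and $Y''$, with mean $f^*$ and precisions $\eta$ and $\mathsf I+\eta$. Construct $F_0$ from $Y'$ as in Lemma 4, with $\psi_0=\tanh$, and let $g$ minimize $\mathsf N(Y'-g)$ over $F_0$. By Lemma 3, with probability at least $1-C/n$, the vectors $h=f^*-g$, $\theta=X^\top h$ and $\bar h=X\theta$ satisfy
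$$|h-\bar h|+\|h\|_4^2+\|\bar h\|_4^2\le Cn^{-\delta/2}.\tag{7}$$
Condition on such a $g$. From $Y''$ we obtain an observation with law $\mathcal N(\theta,(\mathsf I+\eta)^{-1}\mathrm{Id})$.

**An auxiliary experiment.** The variable $\xi(W_1)$ is centered and bounded by some $b$. By Skorokhod's embedding, it has the law of $\omega(\tau)$, where $\omega$ is a Brownian motion and $\tau$ is its exit time from an independent random subinterval of $[-b,b]$. Moreover, $\mathbb E\tau=\mathsf I$ and $\tau$ has exponential tails.

For each $i\in B$, run an independent Brownian motion $\omega_i$ with drift $\bar h_i$ until its exit time $\tau_i$. Then draw $W_i'$ from the law of $W_1$ given $\xi(W_1)=\omega_i(\tau_i)$. Relative to zero drift, the stopped path and $W_i'$ have joint density
$$\exp\big(\bar h_i\xi(W_i')-\bar h_i^2\tau_i/2\big).\tag{8}$$
Compare (8) with the density
$$f_W(W_i'-h_i)/f_W(W_i')=\exp\big(h_i\xi(W_i')+O(h_i^2)\big).$$
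Both exponents are bounded above, so the squared Hellinger distance is at most $C((h_i-\bar h_i)^2+h_i^4+\bar h_i^4)$. By (7), the law of $(g_i+W_i')_{i\in B}$ is within $Cn^{-\delta/2}$ of that of $(Y_i)_{i\in B}$.

**Generating it from Gaussian data.** Process the indices in order, stopping $\omega_i$ at $\tau_i'=\tau_i\wedge\log^2n$. Once $\|\sum_{j<i}\tau_j'X_jX_j^\top\|$ exceeds $\mathsf I+\eta/2$, set all remaining $\tau_i'$ to zero.

The density (8) is at most $e^{b|\bar h_i|}$. So $\mathbb E\tau_i\le\mathsf I+\eta/4$, and the tails of $\tau_i$ remain exponential. By Lemma 6, $\tau_i'=\tau_i$ for all $i$ with probability at least $1-C/n$.

Each index adds at most $2n^{-\delta}\log^2n\le\eta/2$ to the norm above. Hence the matrix $V=(\mathsf I+\eta)\mathrm{Id}-\sum\tau_i'X_iX_i^\top$ is always positive semidefinite. Append a last observation $Z_0\sim\mathcal N(V\theta,V)$. The likelihood ratio of the whole experiment with respect to $\theta=0$ is then
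$$\exp\big(\langle\theta,Z\rangle-(\mathsf I+\eta)|\theta|^2/2\big),\qquad Z=Z_0+\sum_i\omega_i(\tau_i')X_i .$$
Thus $Z$ is sufficient. Since the ratio integrates to one for every $\theta\in\mathbb R^D$, the vector $Z/(\mathsf I+\eta)$ has law $\mathcal N(\theta,(\mathsf I+\eta)^{-1}\mathrm{Id})$. We have an observation with this law. The required map samples the experiment conditionally on $Z$ and returns $(g_i+W_i')_i$, with arbitrary values if a path was cut short. ∎

### C.2 Proof of Corollary 1

Fix $n_0$ and $r$. For large $N$, every $i\in\mathcal O$ has at least $r^{-2}$ neighbors in $\mathcal I$ within kernel distance $r$. Under the Gaussian model, the average $\hat f_i$ of their labels satisfies $\mathbb E|\hat f_i-f^*(x_i)|\le(1+\sigma)r$.

Generate the missing label as $\hat f_i$ plus fresh noise from the target law. In both theorems, shifting that law by $u$ moves it by at most $C|u|$ in total variation. The total error is therefore at most $Cn_0^{-\delta/3}+Cn_0r$. Let $N\to\infty$, then $r\to0$, then $n_0\to\infty$.

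For the second claim, Assumption 1 bounds the Gram determinant of any $m$ points by $(Cm^{1-1/p})^m$. If the bounded set $\{K_x\}$ were not totally bounded, there would be $r>0$ and an infinite sequence in which each term is at distance at least $r$ from the span of the previous ones. The determinants would then be at least $r^{2m}$, a contradiction.

So, for each $r$, $\mathcal X$ has a finite measurable partition into cells of kernel diameter at most $r$. Almost surely, null cells receive no design point and every other cell receives infinitely many. ∎

## Appendix D. Supplementary lemmas

The first lemma is a special case of the matrix Hoeffding inequality [21, Theorem 1.3].

**Lemma 6.** *Let $v_i\in\mathbb R^D$ satisfy $|v_i|\le\nu$ and $\|\sum v_iv_i^\top\|\le M$. Let $\zeta_i$ be independent real variables bounded by $b$. Then, for $t>0$,*
$$\mathbb P\Big(\Big\|\sum_i(\zeta_i-\mathbb E\zeta_i)v_iv_i^\top\Big\|\ge t\Big)\le2D\exp\Big(-\frac{t^2}{32\,b^2\nu^2M}\Big).$$

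The second is the usual second-moment bound for Gaussian mixtures; see [13].

**Lemma 7.** *Let $\zeta$ consist of independent centered blocks $\zeta_i\in\mathbb R^2$ with $|\zeta_i|\le b_i$, and let $\|A\|\le M$. Then*
$$\mathrm{TV}(A\zeta+\sigma G,\ \sigma G)\le(M/\sigma)^2\Big(\sum_ib_i^4\Big)^{1/2}.$$

*Proof.* By scaling, take $M=\sigma=1$. Then $G$ has the law of $AG'+G''$, with $G'$ standard Gaussian and $G''$ independent of $G'$. It is therefore enough to compare $\zeta+G'$ with $G'$. For an independent copy $\tilde\zeta$ of $\zeta$, Hoeffding's lemma gives
$$1+\chi^2(\zeta+G'\,\|\,G')=\prod_i\mathbb Ee^{\langle\zeta_i,\tilde\zeta_i\rangle}\le\exp\Big(\frac12\sum_ib_i^4\Big).$$
We conclude by $\mathrm{KL}\le\log(1+\chi^2)$ and Pinsker's inequality. ∎
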